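# Optimal Variance Reduced Training when Close Windows Have Close Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Stratified optimizers for forecasting rely on similar time series windows having similar gradients. We determine how much training can gain from this property. Fix any finite weighted dataset with a known metric of diameter $D$. Consider non-convex losses that are $L$-smooth in the parameters, have initial gap at most $\Delta$, and have gradients that are 1-Lipschitz in the data. For $\epsilon\lesssim\min\{\sqrt{\Delta L},\Delta L/D\}$ and unrestricted parameter dimension, the minimax number of gradients needed to find an $\epsilon$-stationary point is $\Theta(\Delta L\,\sigma_\star(\epsilon)/\epsilon^3)$, with universal constants. Here $\sigma_\star(\epsilon)$ measures the largest Lipschitz noise whose contribution from every possible stratum is at most $\epsilon$. A stratified method attains this rate on ultrametric data. On Euclidean data it loses at most a factor of order $\sqrt{\log(eD/\epsilon)}$ for $\epsilon\le D$, and binary white noise shows that this loss occurs. For finite-state Markov series and losses with exponentially fading memory, the optimal exponent of $1/\epsilon$ is $2+H/(H+2\gamma)$, where $H$ is a Rényi entropy rate and $\gamma$ is the forgetting rate.

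## 1. Introduction

A forecasting model is trained on windows cut from time series, and many of these windows resemble one another. Lu et al. (2021) exploit this by grouping the windows into $B$ strata and using a stratified gradient as a control variate. With stratum weights $w_i$ and variances $\sigma_i^2$ satisfying $\sum_iw_i^2\sigma_i^2=O(\epsilon^2)$, their bound for the resulting optimizer, SCott, has leading term

$$\Delta L\Big(B\sum\nolimits_iw_i^2\sigma_i^2\Big)^{2/3}\epsilon^{-10/3}.$$

This bound takes the strata as given. The reason offered for expecting good strata is that windows with nearby inputs and outputs have nearby gradients. An optimizer could use that fact in other ways: it could cluster adaptively, interpolate gradients, or regress them on the data. To learn how far SCott can be improved, we need a lower bound that covers all of these options on the dataset at hand.

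In this paper, we prove such a bound for every finite metric dataset and match it up to a universal constant. Our main results are these:

1. We define a noise level $\sigma_\star(\epsilon)$ from the dataset alone. For smooth losses with gradients Lipschitz in the data, every randomized optimizer needs $\Omega(\Delta L\sigma_\star/\epsilon^3)$ gradients in high dimension when $\epsilon^2\lesssim\Delta L$ (Theorem 1).
2. We give an optimizer that matches this bound when also $\epsilon D\le\Delta L$ (Theorem 2).
3. In the same regime and for $\epsilon\le D$, one stored gradient per stratum gives an optimal control variate on ultrametric data. On Euclidean windows of length $m$ it loses $O(\sqrt{\min\{m,\log(eD/\epsilon)\}})$, and this factor is sharp (Theorem 3, Proposition 3).
4. We compute the optimal exponent for data of fixed intrinsic dimension and for Markov series with fading memory (Propositions 1 and 2).

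All bounds count oracle calls and are worst-case over losses. They do not describe running time or a particular architecture.

**Notations.** A *field* $u$ assigns a vector $u(z)$ in some Euclidean space to each example $z$, and $\operatorname{Lip}(u)$ is its Lipschitz constant. $B(z,r)$ is a closed ball. The constants $c,C$, and those hidden in $O,\Omega,\Theta,\asymp$, are universal unless stated otherwise.

## 2. Related Work

**Similarity between Training Examples.** Zhao and Zhang (2014) stratify mini-batches. Hofmann et al. (2015) share stored gradients between neighbors, and Allen-Zhu et al. (2016) share them within clusters. Jadbabaie et al. (2020) assume smoothness in the data and interpolate gradients, obtaining upper bounds for strongly convex losses. For non-convex losses with prescribed groups, Tyurin et al. (2022) and Chen et al. (2026) combine groupwise sampling with recursive variance reduction. The latter also prove lower bounds, which leave a gap in the leading term of their variance reduced rate. Here no groups are prescribed.

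**Lower Bounds in Non-convex Optimization.** Carmon et al. (2020) and Arjevani et al. (2023) hide a chain of directions by random rotations. The closest result to ours is by Peng et al. (2026), who prove the tight bound $\Omega(N+\sqrt N\Delta L/\epsilon^2)$ for $N$ individually smooth components. Like them, we spread each hidden direction over many components and use bounded radial maps and flat gates. Their components need not respect a given geometry. Ours must be Lipschitz on an arbitrary given metric space, which requires hiding information at many scales at once.

**Integration and Embeddings.** Randomized integration of Lipschitz functions goes back to Bakhvalov (1959), and Creutzig et al. (2009) relate it to quantization. We borrow the squaring of a kernel from quadrature lower bounds (Hinrichs et al., 2021). Gluing scales according to local volume follows Krauthgamer et al. (2005), and the stopping argument for Markov series is standard in quantization (Graf and Luschgy, 2000).

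## 3. Preliminaries

**Problem Statement.** A *dataset* is a finite set $\mathcal D$ of examples with a metric $\rho$ of diameter $D$ and weights $\mu_z>0$ summing to one. In forecasting, an example is a window containing both context and target. The objective is

$$f(\theta)=\sum_{z\in\mathcal D}\mu_zf_z(\theta),\qquad\theta\in\mathbb R^d.$$

**Assumption 1.** Each $\nabla f_z$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 2.** For all $\theta,z,z'$, we have $\|\nabla f_z(\theta)-\nabla f_{z'}(\theta)\|\le\rho(z,z')$.

Assumption 1 is the setting of Lu et al. Assumption 2 formalizes their motivation, with any Lipschitz constant absorbed into $\rho$. It implies their variance assumption for every stratification, with $\sigma_i$ the diameter of stratum $i$.

**Optimizers.** An optimizer knows the dataset and $d,L,\Delta,\epsilon$. A query $(\theta,z)\in\mathbb R^d\times\mathcal D$ returns $f_z(\theta)$ and $\nabla f_z(\theta)$. Queries and the output $\hat\theta$ may depend arbitrarily on earlier answers and on a random seed.

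We require $\mathbb E\|\nabla f(\hat\theta)\|\le\epsilon$ for every loss satisfying the two assumptions. Let $T(\epsilon)$ be the infimum, over such optimizers, of the worst-case expected number of queries, maximized over $d$.

## 4. Motivation

Stratification is useful when some groups of examples pull the gradient in a common direction. The difficult noise should therefore be noise that is large on individual examples but cancels on every group. We define

$$\sigma_\star(\epsilon)=\max\Bigg\{\Big(\sum_z\mu_z\sqrt{\|u(z)\|}\Big)^2:\ \operatorname{Lip}(u)\le1,\ \ \Big\|\sum_{z\in S}\mu_zu(z)\Big\|\le\epsilon\ \text{ for all }S\subseteq\mathcal D\Bigg\}.\tag{1}$$

The maximum exists because the feasible Gram matrices form a compact set. A constant field shows that $\sigma_\star(\epsilon)\ge\epsilon$.

**Motivation example: unrelated windows.** Take $N$ equally weighted examples at mutual distance $D$. Assign them orthogonal vectors of length $\min\{\sqrt N\epsilon,D/\sqrt2\}$. This field is feasible in (1), so $\sigma_\star\gtrsim\min\{\sqrt N\epsilon,D\}$.

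**Theorem 1.** *There is a universal $c>0$ such that, for every dataset and every $\epsilon^2\le c\Delta L$,*

$$T(\epsilon)\ge c\,\frac{\Delta L\,\sigma_\star(\epsilon)}{\epsilon^3}.$$

In the example, Theorem 1 gives $\Omega(\Delta L\min\{\sqrt N\epsilon^{-2},D\epsilon^{-3}\})$. Thus the leading term of Peng et al. (2026) is the special case of a dataset with no usable geometry. The theorem covers SCott under every stratification policy, including adaptive ones.

## 5. Training with Predicted Gradients

Our optimizer uses a predicted gradient for each example as a control variate. We describe two predictors. Throughout, $g_t(z)=\nabla f_z(\theta_t)$.

### 5.1 Stratification by Local Mass

For $s>0$, define the local radius

$$R_s(z)=\min\{r>0:\ r^{3/2}\mu(B(z,r))\ge s\}.$$

Choose $s$ so that $s\sum_z\mu_z\sqrt{R_s(z)}=\epsilon^2$, write $R=R_s$, and set

$$\sigma_\circ(\epsilon)=\Big(\sum\nolimits_z\mu_z\sqrt{R(z)}\Big)^2.\tag{2}$$

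**Lemma 1.** *This $s$ exists and is unique. The function $R$ is 1-Lipschitz, $R\le\max\{D,\epsilon\}$, and $s^{2/3}\le\epsilon\le\sigma_\circ$. There is a partition into strata with centers such that the center $c(z)$ of each $z$ satisfies*

$$R(c(z))\le R(z),\qquad\rho(z,c(z))\le4R(z),\qquad\text{and}\qquad\sum_{\text{centers }c}\frac1{R(c)}\le\frac{2\sigma_\circ}{\epsilon^2}.$$

The **stratified predictor** evaluates $g_t(c)$ whenever $t$ is a multiple of $\lceil R(c)/\epsilon\rceil$. Its prediction $h_t(z)$ is the latest gradient stored at $c(z)$. We use it with $\sigma=\sigma_\circ$ and radii $r_z=\max\{R(z),\epsilon\}$.

### 5.2 Fitting over Overlapping Strata

The dual of (1) supplies a weighted family of strata that may overlap.

**Lemma 2.** *There are radii $r_z\ge\epsilon$ with $\sum_z\mu_z\sqrt{r_z}\le2\sqrt{\sigma_\star}$, and weights $\lambda_S\ge0$ with $\lambda_{\mathcal D}\ge1$ and $\sum_S\lambda_S\le2$, such that every field $e$ satisfies*

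$$\sum_z\frac{\mu_z\|e(z)\|^2}{r_z^{3/2}}\le\sqrt{\sigma_\star}\Big(\operatorname{Lip}(e)^2+\frac{|e|_\lambda^2}{\epsilon^2}\Big),\qquad\text{where }\ |e|_\lambda^2=\sum_{S\subseteq\mathcal D}\lambda_S\Big\|\sum_{z\in S}\mu_ze(z)\Big\|^2.$$

Given a noisy table $v_t$ of gradients, the **fitted predictor** returns a 1-Lipschitz field $h_t$ minimizing $|h_t-v_t|_\lambda$. A minimizer exists because $\lambda_{\mathcal D}\ge1$ controls the mean. We use this predictor with $\sigma=\sigma_\star$ and the radii of Lemma 2. It makes no queries.

### 5.3 The Optimizer

Let $\mathsf B(p)$ denote a fresh random variable equal to $1/\min\{p,1\}$ with probability $\min\{p,1\}$, and zero otherwise. It has mean one and variance at most $1/p$. The gradients it multiplies are evaluated only when it is nonzero.

> **Algorithm 1.** Input: a predictor with its level $\sigma$ and radii $r_z$.
>
> 1. Set $n=\lceil8\Delta L/\epsilon^2+D/\epsilon\rceil$, $\ \beta_z=\epsilon/r_z$, $\ p_z=2000\,\mu_z\sqrt{r_z\sigma}/\epsilon$, and $\theta_0=0$.
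> 2. Fix an example $z_0$. For each $z$, set $v_0(z)=g_0(z_0)+\mathsf B(np_z)\,(g_0(z)-g_0(z_0))$.
> 3. For $t=0,\dots,n-1$:
>    - Obtain $h_t$ from the predictor and set $\bar v_t=\sum_z\mu_zv_t(z)$.
>    - Set $\theta_{t+1}=\theta_t-\frac{\epsilon}{2L}\,\bar v_t/\|\bar v_t\|$, staying put if $\bar v_t=0$.
>    - For each $z$, set
>
>    $$v_{t+1}(z)=(1-\beta_z)v_t(z)+\beta_zh_t(z)+\mathsf B(p_z)\big[g_{t+1}(z)-(1-\beta_z)g_t(z)-\beta_zh_t(z)\big].$$
> 4. Return $\theta_t$ for $t$ uniform in $\{0,\dots,n-1\}$.

The normalized step comes from SPIDER (Fang et al., 2018). The recursion follows STORM (Cutkosky and Orabona, 2019) and its combination with a gradient table in ZeroSARAH (Li et al., 2021). Here the momentum, the sampling rate and the table are adapted to the geometry of the data.

## 6. Convergence Analysis

**Theorem 2.** *Under Assumptions 1 and 2, suppose $\epsilon\max\{\epsilon,D\}\le\Delta L$. Algorithm 1 ensures $\mathbb E\|\nabla f(\hat\theta)\|\le\epsilon$. Its expected number of queries is $O(\Delta L\sigma_\star/\epsilon^3)$ with the fitted predictor and $O(\Delta L\sigma_\circ/\epsilon^3)$ with the stratified predictor.*

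**Corollary 1.** *For every dataset, if $\epsilon^2\le c\Delta L$ and $\epsilon D\le\Delta L$, then*

$$T(\epsilon)=\Theta\Big(\frac{\Delta L\,\sigma_\star(\epsilon)}{\epsilon^3}\Big).$$

We next compare the two predictors. Recall that $\rho$ is an ultrametric if $\rho(z,z'')\le\max\{\rho(z,z'),\rho(z',z'')\}$ for all triples.

**Theorem 3.** *Every dataset satisfies $\sigma_\star\le C\sigma_\circ$. If $\epsilon\le D$, then $\sigma_\circ\le C\sqrt\Lambda\,\sigma_\star$, where*

- *$\Lambda=1$ if $\rho$ is an ultrametric;*
- *$\Lambda=\min\{m,\log(eD/\epsilon)\}$ if $\mathcal D\subset\mathbb R^m$ with the Euclidean metric.*

**Remark 1: How Much Is Left beyond Stratification.** For Euclidean windows in the regime of Corollary 1 with $\epsilon\le D$, no optimizer improves the worst-case cost of the stratified version of Algorithm 1 by more than $O(\sqrt{\log(eD/\epsilon)})$. This factor does not depend on the number or the length of the windows.

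**Remark 2: Computing the Rate.** In terms of the Gram matrix $G$ of $u$, (1) maximizes the concave function $\sum_z\mu_zG_{zz}^{1/4}$ over a convex set. Replace the subset constraints by $\operatorname{diag}(\mu)G\operatorname{diag}(\mu)\preceq Y$, with $Y$ diagonal and $\operatorname{tr}Y\le\epsilon^2$. By inequality (4) below and semidefinite duality, this changes $\sigma_\star$ by a factor at most $\sqrt{2\pi}$. The resulting convex program has polynomial size.

## 7. Examples

We assume the regime of Corollary 1 throughout this section.

### 7.1 Recurring Series

**Proposition 1.** *Let $\mathcal D\subset\mathbb R^m$ have the Euclidean metric, and let $q>0$. Suppose $\mu(B(z,r))\asymp r^q$ for all $z$ and $\epsilon\le r\le D$. For sufficiently small $\epsilon$,*

$$T(\epsilon)\asymp\Delta L\,\epsilon^{-2-q/(q+2)}.$$

*The constants and the threshold depend only on $m,q,D$ and the constants in the hypothesis.*

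For comparison, with $B$ strata of comparable mass and diameter $O(B^{-1/q})$, the bound for SCott has exponent $2+\frac43\cdot\frac q{q+2}$.

Consider the toy series $\sin t+\cos2t$ of Lu et al., without noise and at integer times. Each window of length $m\ge4$ is an injective linear image of $(\sin t,\cos t,\sin2t,\cos2t)$. The integers equidistribute modulo $2\pi$, so a long enough series satisfies the hypothesis with $q=1$. The exponent $22/9$ can therefore be improved to $7/3$, and no further under Assumptions 1 and 2.

### 7.2 Markov Series with Fading Memory

Let $\mathcal D$ consist of the possible windows of length $m$ of a stationary, irreducible, finite-state Markov chain. Read each window from newest to oldest, and let $P$ be the transition matrix in that direction. Let $\mu$ be within a factor two of the law of a window. The sliding windows of one trajectory almost surely satisfy this once the trajectory is long enough.

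For distinct windows, put $\rho(z,z')=e^{-\gamma k}$, where $\gamma>0$ and $k$ is the length of their common prefix. Assumption 2 then says that old observations have exponentially small influence on the gradient.

Let $\varrho(\alpha)$ be the spectral radius of the matrix $(P_{ab}^\alpha)$. The Rényi entropy rate is $H_\alpha=\log\varrho(\alpha)/(1-\alpha)$ (Rached et al., 2001).

**Proposition 2.** *There is a unique $\alpha\in[2/3,1)$ with $\log\varrho(\alpha)=\gamma(3\alpha/2-1)$. If $\epsilon\le D$ and $m>\frac4{3\gamma}\log\frac1\epsilon$, then*

$$T(\epsilon)\asymp\Delta L\,\epsilon^{-2-H_\alpha/(H_\alpha+2\gamma)},$$

*with constants depending only on $P$ and $\gamma$.*

A deterministic cycle has exponent $2$. The exponent approaches $3$ when the series produces information much faster than the model forgets it.

### 7.3 White Noise

**Proposition 3.** *Let $\mathcal D=\{\pm m^{-1/2}\}^m$ with uniform weights and the Euclidean metric, and let $\epsilon=e^{-m/24}$. For large $m$,*

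$$\sigma_\circ(\epsilon)\asymp1\qquad\text{and}\qquad T(\epsilon)\asymp\frac{\Delta L}{\epsilon^3\sqrt{\log(1/\epsilon)}}.$$

*Moreover, for the Lipschitz noise $u(z)=z$, every partition into at most $\epsilon^{-2}$ strata leaves $\sum_iw_i\sigma_i^2\ge1/8$.*

Thus the Euclidean factor in Theorem 3 is sharp. On this dataset, such partitions reduce the variance by at most a constant, while the fitted predictor saves an unbounded factor.

## 8. Conclusions

For smooth non-convex losses with gradients Lipschitz in the data, the single quantity (1) determines the dimension-free gradient complexity on every finite dataset, in the accuracy range of Corollary 1. Stratified control variates attain it on ultrametric data and come within a sharp square-root-logarithmic factor on Euclidean data. We have not treated unknown metrics or fixed parameter dimension. A memory-efficient implementation of the fitted predictor also remains open.

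## References

- Allen-Zhu, Z., Yuan, Y., and Sridharan, K. Exploiting the structure: Stochastic gradient methods using raw clusters. *NeurIPS*, 2016.
- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., and Woodworth, B. Lower bounds for non-convex stochastic optimization. *Math. Program.* 199, 2023.
- Bakhvalov, N. S. On the approximate calculation of multiple integrals, 1959. English translation in *J. Complexity* 31, 2015.
- Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.
- Chen, H., Wei, K., and Luo, L. Decentralized non-convex stochastic optimization with heterogeneous variance. arXiv:2602.11789, 2026.
- Creutzig, J., Dereich, S., Müller-Gronbach, T., and Ritter, K. Infinite-dimensional quadrature and approximation of distributions. *Found. Comput. Math.* 9, 2009.
- Cutkosky, A. and Orabona, F. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.
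- Fang, C., Li, C. J., Lin, Z., and Zhang, T. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- Graf, S. and Luschgy, H. *Foundations of Quantization for Probability Distributions*. Springer, 2000.
- Hinrichs, A., Krieg, D., Novak, E., and Vybíral, J. Lower bounds for the error of quadrature formulas for Hilbert spaces. *J. Complexity* 65, 2021.
- Hofmann, T., Lucchi, A., Lacoste-Julien, S., and McWilliams, B. Variance reduced stochastic gradient descent with neighbors. *NeurIPS*, 2015.
- Jadbabaie, A., Makur, A., and Shah, D. Gradient-based empirical risk minimization using local polynomial regression. arXiv:2011.02522, 2020.
- Krauthgamer, R., Lee, J. R., Mendel, M., and Naor, A. Measured descent: A new embedding method for finite metrics. *Geom. Funct. Anal.* 15, 2005.
- Li, Z., Hanzely, S., and Richtárik, P. ZeroSARAH: Efficient nonconvex finite-sum optimization with zero full gradient computation. arXiv:2103.01447, 2021.
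- Lu, Y., Park, Y., Chen, L., Wang, Y., De Sa, C., and Foster, D. Variance reduced training with stratified sampling for forecasting models. *ICML*, 2021.
- Peng, Y., Tang, Z., and Jia, W. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
- Rached, Z., Alajaji, F., and Campbell, L. L. Rényi's divergence and entropy rates for finite alphabet Markov sources. *IEEE Trans. Inf. Theory* 47, 2001.
- Rietz, R. E. A proof of the Grothendieck inequality. *Israel J. Math.* 19, 1974.
- Tyurin, A., Sun, L., Burlachenko, K., and Richtárik, P. Sharper rates and flexible framework for nonconvex SGD with client and data sampling. arXiv:2206.02275, 2022.
- Zhao, P. and Zhang, T. Accelerating minibatch stochastic gradient descent using stratified sampling. arXiv:1405.3080, 2014.

---

# Supplementary Materials

## A. Details of the Examples

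### A.1 Proof of Proposition 1

For $s$ within a constant factor of $\epsilon^{(2q+3)/(q+2)}$, the radius $s^{2/(2q+3)}\asymp\epsilon^{2/(q+2)}$ lies well inside $[\epsilon,D]$. Hence $R_s\asymp s^{2/(2q+3)}$ and

$$s\sum\nolimits_z\mu_z\sqrt{R_s(z)}\asymp s^{(2q+4)/(2q+3)}.$$

By monotonicity, the value of $s$ used in (2) is in this range. So $\sigma_\circ\asymp\epsilon^{2/(q+2)}$. Apply Theorem 3 with $\Lambda\le m$, and then Corollary 1. ∎

### A.2 Proof of Proposition 2

The function $\log\varrho$ is continuous, nonincreasing, and zero at $1$. This gives existence and uniqueness of $\alpha$.

For a prefix $w$ of mass $\mu[w]>0$, put $V(w)=\mu[w]e^{-3\gamma|w|/2}$. Since $\epsilon\le D\le1$, Lemma 1 gives $\epsilon^2\le s\le1$. By the condition on $m$, every window $z$ has a shortest prefix $w$ with $V(w)<s$. This prefix is nonempty. Let $\mathcal C$ be the set of these prefixes.

Positive transition probabilities are bounded below, so $V(w)\asymp s$ on $\mathcal C$. The ball $B(z,e^{-\gamma k})$ consists of the windows sharing the first $k$ symbols of $z$. Therefore $e^{-\gamma|w|}<R(z)\le e^{-\gamma(|w|-1)}$, and

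$$\sqrt{\sigma_\circ}\asymp\sum_{w\in\mathcal C}V(w)e^{\gamma|w|}\asymp s^{1-\alpha}\sum_{w\in\mathcal C}V(w)^\alpha e^{\gamma|w|}=s^{1-\alpha}\sum_{w\in\mathcal C}\mu[w]^\alpha\varrho(\alpha)^{-|w|}.$$

Let $y>0$ be a right Perron vector of $(P_{ab}^\alpha)$. For $w=(w_1,\dots,w_k)$, the last summand is comparable to

$$\varrho(\alpha)^{-k}\,y_{w_k}\prod_{i<k}P_{w_iw_{i+1}}^\alpha.$$

This quantity equals the sum of its values over the one-symbol extensions of $w$. Its sum over $\mathcal C$ therefore equals its sum over words of length one, which is a constant.

Thus $\sqrt{\sigma_\circ}\asymp s^{1-\alpha}$ and $\epsilon^2\asymp s^{2-\alpha}$. Since $\rho$ is an ultrametric, Theorem 3 and Corollary 1 give the exponent

$$3-\frac{4(1-\alpha)}{2-\alpha}=2+\frac{3\alpha-2}{2-\alpha}=2+\frac{H_\alpha}{H_\alpha+2\gamma}.\qquad∎$$

### A.3 Proof of Proposition 3

By Hoeffding's inequality, a ball of radius one has mass at most $e^{-m/8}=\epsilon^3$. Since $D=2$, we have $s\ge\epsilon^2/\sqrt2>\epsilon^3$. Hence $1<R\le2$ and $\sigma_\circ\asymp1$.

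Let $u$ be feasible in (1), with Fourier–Walsh coefficients $u_A$ for $A\subseteq\{1,\dots,m\}$. Each character takes values $\pm1$, so $\|u_A\|\le2\epsilon$. Writing $z^{(i)}$ for $z$ with coordinate $i$ flipped,

$$\sum_A|A|\,\|u_A\|^2=\frac14\sum_{i=1}^m\mathbb E\|u(z)-u(z^{(i)})\|^2\le1.$$

At most $(200e)^{m/200}\le1/\epsilon$ sets have $|A|\le m/200$. Parseval's identity now gives $\mathbb E\|u\|^2\le4\epsilon+200/m$. By Jensen's inequality, $\sigma_\star=O(m^{-1/2})$. Theorem 3 gives the matching lower bound, and Corollary 1 gives $T(\epsilon)$.

For the last claim, strata of mass below $2\epsilon^3$ have total mass at most $2\epsilon\le1/2$. In any other stratum, two independent examples are more than distance one apart with probability at least $1/2$. Its variance is therefore at least $1/4$. ∎

## B. Technical Proofs

We use one cutoff twice. Let $\psi$ equal $1$ on $[1,2]$, vanish outside $(1/2,4)$, and be linear in between. It is 2-Lipschitz and satisfies $\psi(t)\le\min\{1,t\}$. For $r\ge0$, at most three integers $k$ have $\psi(r/2^k)>0$, and

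$$\sqrt{r/2}\le\sum_k2^{k/2}\psi(r/2^k)\le3\sqrt r.\tag{3}$$

We also use the little Grothendieck inequality (see Rietz, 1974). For a real positive semidefinite matrix $Q$ and vectors with $\|x_i\|\le1$,

$$\sum_{i,j}Q_{ij}\langle x_i,x_j\rangle\le\frac\pi2\max_{\varepsilon_i=\pm1}\sum_{i,j}Q_{ij}\varepsilon_i\varepsilon_j.\tag{4}$$

### B.1 Proof of Theorem 1

The following lemma turns fields whose means are hard to learn into a hard training problem. It is proved in Section B.1.2.

**Lemma 3.** *Let $\phi_k:\mathcal D\to\mathbb R^{d_0}$ be finitely many fields with nonzero means $\bar\phi_k=\sum_z\mu_z\phi_k(z)$. Put $E^2=\sum_k\|\bar\phi_k\|^2$ and assume $E^2\le\Delta L$. Suppose that numbers $\ell_k\ge E$, $N_k>0$ and $J>0$ satisfy:*

- *(a) Each $\phi_k$ is 1-Lipschitz with norm at most $\ell_k$, and at most three are nonzero at any $z$.*
- *(b) If $Z\subseteq\mathcal D$ and $|Z|<N_k$, then $\bar\phi_k$ is at distance at least $\frac{\sqrt3}2\|\bar\phi_k\|$ from the span of $\phi_k(Z)$.*
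- *(c) $\ell_k\|\bar\phi_k\|^2\le JN_k$.*

*Then $T(c_0E)\ge c_0\Delta LE/J$ for a universal $c_0>0$.*

#### B.1.1 Main Proof

Write $\sigma=\sigma_\star(\epsilon)$ and $K=\max\{100,9/c_0\}$. Assume $K^2\epsilon^2\le\Delta L$.

If $\sigma<2^{10}K\epsilon$, apply Lemma 3 to one constant field of norm $E=K\epsilon$, with $\ell=E$, $N=1$ and $J=E^3$. This gives $T(\epsilon)=\Omega(\Delta L/\epsilon^2)$, which suffices. From now on, $\sigma\ge2^{10}K\epsilon$.

**Splitting the noise into scales.** Let $u$ attain (1), and write $\hat u=u/\|u\|$ where $u\ne0$. Put $\psi_k(z)=\psi(\|u(z)\|/2^k)$ and $m_k=\sum_z\mu_z\psi_k(z)$. For the finitely many $k$ with $m_k>0$, define

$$q_k=\frac{2^{k/2}m_k}{\sqrt\sigma},\qquad\nu_k=\frac{2^k\sigma q_k}{K^2\epsilon^2},\qquad\phi_k(z)=\frac{2^k\psi_k(z)}5\Big(\hat u(z)\hat u(z)^\top,\ \nu_k^{-1/2}\Big).$$

Matrices carry the Frobenius norm. By (3), $2^{-1/2}\le\sum_kq_k\le3$. Write $5\bar\phi_k=(\Sigma_k,b_k)$. Substitution gives $b_k^2=K^2\epsilon^2q_k$.

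To bound the matrices, let $x_z=(2^k\psi_k(z)\hat u(z)/\|u(z)\|)_k$, with $x_z=0$ if $u(z)=0$. Then $\|x_z\|^2\le3$. Every signed sum $\sum_z\pm\mu_zu(z)$ has norm at most $2\epsilon$, so (4) gives

$$\sum_k\|\Sigma_k\|^2=\sum_{z,z'}\mu_z\mu_{z'}\langle u(z),u(z')\rangle\langle x_z,x_{z'}\rangle\le6\pi\epsilon^2\le19\epsilon^2.$$

**Discarding scales.** We remove three kinds of $k$.

- Those with $2^k<2^{-10}\sigma$. Their $q_k$ sum to at most $\sum_km_k/32\le3/32$.
- The remaining ones with $\nu_k<1$. For these, $q_k<K^2\epsilon^2/(2^k\sigma)$, so the sum is at most $2^{11}K^2\epsilon^2/\sigma^2\le1/8$.
- Those with $\|\Sigma_k\|>b_k/8$. Their $q_k$ sum to at most $64\cdot19/K^2\le1/8$.

The retained scales have $\sum_kq_k\ge1/3$ and $b_k^2/25\le\|\bar\phi_k\|^2\le b_k^2/24$. Hence $K\epsilon/9\le E\le K\epsilon$. Take $\ell_k=2^k\ge E$ and $N_k=\nu_k/64$.

**Checking (a).** Since $\nu_k\ge1$, the map $x\mapsto\psi(\|x\|)(xx^\top/\|x\|^2,\nu_k^{-1/2})$ has norm at most $\sqrt2$ and Lipschitz constant at most $2\sqrt2+2\le5$. Together with $\operatorname{Lip}(u)\le1$, this proves (a).

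**Checking (b).** Let $\Pi$ project onto the span of $u(Z)$, so that $\|\Pi\|^2\le|Z|<\nu_k/64$. The vector $(-\Pi,\sqrt{\nu_k})$ is orthogonal to $\phi_k(z)$ for every $z\in Z$. The cosine of its angle with $\bar\phi_k$ is at least

$$\frac{\sqrt{\nu_k}\,b_k-\|\Pi\|\,\|\Sigma_k\|}{\sqrt{\nu_k}\,b_k\,(1+1/64)}\ge\frac{63}{65}>\frac{\sqrt3}2.$$

**Checking (c).** We have $\ell_k\|\bar\phi_k\|^2/N_k\le64\cdot2^kb_k^2/\nu_k=64K^4\epsilon^4/\sigma$. Call this last number $J$.

Since $c_0E\ge\epsilon$, Lemma 3 gives $T(\epsilon)\ge c_0\Delta LE/J=\Omega(\Delta L\sigma/\epsilon^3)$. ∎

#### B.1.2 Technical Lemma

We prove Lemma 3 with a chain of $n=\lfloor\Delta L/E^2\rfloor$ links. Passing a link requires knowing rotated copies of enough of the means $\bar\phi_k$. Each scale changes its rotation at its own rate, as measured by a clock variable.

Divide $\phi_k$, $\ell_k$ and $\rho$ by $E$, and round each $\ell_k$ up to an integer. With $p_k=\|\bar\phi_k\|^2$, we now have

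$$\sum\nolimits_kp_k=1,\qquad\ell_kp_k\le J'N_k,\qquad\text{where }J'=2J/E^3.$$

**Step 1: the loss.** Fix a smooth nonincreasing $\chi$ that equals $1$ on $(-\infty,1]$, equals $0$ on $[2,\infty)$, and has $|\chi'|\le2$. Put $b(y)=\chi(y+1)-\chi(y+2)$. This function is nonnegative, vanishes outside $(-1,1)$, and satisfies $\sum_{t\in\mathbb Z}b(y-t)=1$.

Let $M$ be large. The parameters are a clock $y\in\mathbb R$, blocks $x_{kj}\in\mathbb R^M$ for $1\le j\le\lceil n/\ell_k\rceil$, and vectors $w_1,\dots,w_n\in\mathbb R^M$. Draw independent uniform linear isometries $U_{kj}:\mathbb R^{d_0}\to\mathbb R^M$ and uniform unit vectors $\xi_t\in\mathbb R^M$. Set

$$\omega_{kj}=U_{kj}\bar\phi_k,\qquad\tau_{kj}(y)=\chi(|y/\ell_k-j|),\qquad X(y)=(\tau_{kj}(y)\,\omega_{kj})_{k,j}.$$

For each $k$, at most four $\tau_{kj}(y)$ are nonzero. Thus $\|X\|\le2$ and $\|X'\|\le4$. The norm $\|X(y)\|$ does not depend on the random draws.

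Define the *flags* $\zeta_{kj},\delta_t$, the *gates* $\Gamma_t$, and the functions $A_t$ by

$$\zeta_{kj}=\chi\big(4\|x_{kj}-\omega_{kj}\|/\sqrt{p_k}\big),\qquad\delta_t=\chi(4\|w_t-\xi_t\|),$$

$$\Gamma_t=\chi\Big(3\sum\nolimits_kp_k\big(1-\zeta_{k,\lceil t/\ell_k\rceil}\big)\Big),\qquad A_t=e^{-\|w_t-\xi_t\|^2}.$$

By convention, $\delta_t=1$ for $t\le0$, $\delta_t=0$ for $t>n$, and $A_0=0$. Let

$$\begin{aligned}
Q_z&=\sum_{k,j}\tau_{kj}(y)\,\chi\Big(\frac{\|x_{kj}\|}{16\ell_k}\Big)\langle U_{kj}\phi_k(z),x_{kj}\rangle,\\
\mathrm{Clock}&=\int_0^y\sum_{t\in\mathbb Z}(1-2\delta_t)\,b(y'-t)\,dy',\\
\mathrm{Link}&=\sum_{t=1}^n\chi(|y-t|)\,\Gamma_t\,(\delta_{t-1}+\delta_t)(A_{t-1}+A_t).
\end{aligned}$$

For a small universal $\kappa>0$, the loss on example $z$ is

$$F_z=\tfrac12\|x\|^2+\tfrac12\|X(y)\|^2-Q_z+\mathrm{Clock}+\tfrac12\sum_t(\|w_t\|-1)_+^2-\kappa\,\mathrm{Link}.$$

Write $F$ and $Q$ for the averages over $z$.

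**Step 2: regularity.** A summand of $Q_z$, with a vector $a$ in place of $U_{kj}\phi_k(z)$, has gradient norm at most $C\|a\|$ and Hessian norm at most $C\|a\|/\ell_k$. Its gradient in $x_{kj}$ has norm at most $5\tau_{kj}\|a\|$. At most twelve summands are active at any point. By (a) and linearity in $a$,

$$\|\nabla^2Q_z\|\le C,\qquad\|\nabla Q_z-\nabla Q_{z'}\|\le C\rho(z,z'),\qquad\|\nabla_xQ\|\le5\|X\|\le10.$$

The other terms do not depend on $z$, and each has a $C$-Lipschitz gradient:

- The sum inside $\Gamma_t$ has gradient norm at most $8(\sum_kp_k)^{1/2}=8$ and a block-diagonal Hessian with bounded blocks. At most four summands of Link are active. So Link and its first two derivatives are universally bounded.
- Clock is a function of $y$ with bounded second derivative, minus $2\sum_{t=1}^n\delta_t\int_0^yb(y'-t)\,dy'$. These integrals lie in $[0,1]$, and at most two vary at any $y$. The Hessian in $w$ is block diagonal.
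- The term $\frac12\|X(y)\|^2$ has bounded second derivative because $\ell_k\ge1$. The terms $\frac12\|x\|^2$ and $\frac12(\|w_t\|-1)_+^2$ are convex and 1-smooth.

Fix $\kappa$ so that $\kappa\,\mathrm{Link}\le1$ and $\kappa\|\nabla\mathrm{Link}\|\le1/100$.

For the gap, note that $|Q|\le\|X\|\|x\|$. The clock's integrand lies in $[-1,1]$, equals $-1$ for $y'\le0$, and equals $1$ for $y'\ge n+1$. Hence $F\ge-n-2$, while $F(0)\le2$. The gap is at most $5n$.

It follows that, for a large universal $C_1$, the losses

$$f_z(\theta)=\frac{E^2}{C_1L}F_z(L\theta/E)\tag{5}$$

satisfy Assumptions 1 and 2 for the original metric.

**Step 3: the gradient is large while $\delta_n=0$.** We show that $\delta_n=0$ implies $\|\nabla F\|\ge c_1$ for a universal $c_1>0$. We may assume $\|\nabla F\|\le1/100$.

The gradient in $x$ gives $\|x-\nabla_xQ\|\le1/50$, so $\|x\|<16$. All radial cutoffs in $Q$ then equal one near this point. The first three terms of $F$ reduce to $\frac12\|x-X(y)\|^2$, and therefore

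$$\|x-X(y)\|\le1/50.$$

The derivative in $y$ now gives $|\partial_y\mathrm{Clock}|\le4/50+1/50$. Hence $\sum_t\delta_tb(y-t)\in[1/4,3/4]$.

Put $t=\lceil y\rceil$. The last sum is a convex combination of $\delta_{t-1}$ and $\delta_t$. Our conventions and $\delta_n=0$ force $1\le t\le n$. Moreover, $\delta_{t-1}+\delta_t\ge1/4$, and some $i\in\{t-1,t\}$ has $\delta_i<1$. This index satisfies $i\ge1$ and $a:=\|w_i-\xi_i\|>1/4$.

For $j=\lceil t/\ell_k\rceil$ we have $(j-1)\ell_k<y\le j\ell_k$, so $\tau_{kj}(y)=1$. Also, $\zeta_{kj}<1$ implies $p_k<16\|x_{kj}-\omega_{kj}\|^2$. Thus the sum inside $\Gamma_t$ is at most $16/50^2<1/3$, and $\Gamma_t=1$.

Now move $w_i$ toward $\xi_i$ at unit speed. Neither $\delta_i$ nor $A_i$ decreases, so Clock does not increase and no summand of Link decreases. Summand $t$ increases at rate at least $\frac12ae^{-a^2}$. The penalty on $w_i$ is convex and vanishes at $\xi_i$, so it decreases at rate at least $(a-2)_+^2/(2a)$. Therefore

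$$\|\nabla F\|\ge\frac\kappa2ae^{-a^2}+\frac{(a-2)_+^2}{2a}.$$

The right side has a positive infimum over $a>1/4$, which proves the claim.

**Step 4: counting queries.** A query at example $z$ and clock value $y$ *touches* block $(k,j)$ if $\phi_k(z)\ne0$ and $|y/\ell_k-j|<2$. Each query touches at most twelve blocks.

A block becomes *open* once at least $N_k$ queries have touched it. Link $t$ is *open* if the open blocks among $(k,\lceil t/\ell_k\rceil)$ have total weight $\sum p_k>1/3$. Blocks and links that are not open are *closed*.

Block $(k,j)$ serves at most $\ell_k$ links. If all links are open after $N$ queries, then

$$\frac n3<\sum_{(k,j)\text{ open}}\ell_kp_k\le J'\sum_{(k,j)\text{ open}}N_k\le12J'N.$$

So after at most $T_0=n/(36J')$ queries, some link is closed. Let $t^*$ denote the first closed link at the current time.

**Step 5: closed links stay hidden.** Fix the optimizer's seed and run it for at most $T_0$ queries against a simulated oracle. This oracle answers using $F_z$ with the following flags replaced by zero: $\zeta_{kj}$ for each closed block, and $\delta_t$ for each $t\ge t^*$. Status is determined before the query. The oracle also discloses

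- $U_{kj}\phi_k(z)$ for every touch;
- $U_{kj}$ for every open block;
- $\xi_t$ for every $t<t^*$.

In the simulation, $\Gamma_{t^*}=0$, and $\delta_{t-1}+\delta_t=0$ for $t>t^*$. All summands of Link from $t^*$ onward therefore vanish, and every answer is a function of disclosed quantities.

Each disclosure is selected using only earlier disclosures. By induction, conditionally on them, each undisclosed $\xi_t$ is uniform, and each $U_{kj}$ is uniform among the isometries with its disclosed values.

For a closed block, (b) thus gives $\omega_{kj}=\omega'+\omega''$, where $\omega'$ is known and $\omega''$ is uniform on a sphere of radius at least $\sqrt{3p_k}/2$ in a subspace of dimension at least $M-d_0$. If the next point has $\zeta_{kj}>0$, then $\|x_{kj}-\omega_{kj}\|<\sqrt{p_k}/2$. More than two thirds of $\|\omega''\|^2$ must then lie along the known vector $x_{kj}-\omega'$. By Markov's inequality, this has probability at most $2/(M-d_0)$. The same bound holds for the event $\delta_t>0$ when $t\ge t^*$.

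The number of flags does not depend on $M$. Choose $M$ so large that, with probability at least $3/4$, all replaced flags truly vanish at all these queries and at the output. A nonnegative smooth function has zero gradient wherever it vanishes. On this event, the real and simulated answers therefore agree, and any output produced within $T_0$ queries has $\delta_n=0$.

**Step 6: conclusion.** Suppose an optimizer makes at most $T_0/4$ queries in expectation on every instance. It stops within $T_0$ queries with probability at least $3/4$. By Steps 3 and 5, its output has $\|\nabla F\|\ge c_1$ with probability at least $1/2$.

Hence some fixed instance (5) has $\mathbb E\|\nabla f(\hat\theta)\|\ge c_1E/(2C_1)$. Since $T_0\ge\Delta LE/(144J)$, the lemma follows for a small universal $c_0$. ∎

### B.2 Proof of Theorem 2

#### B.2.1 Main Proof

For both predictors, $\sigma\ge\epsilon$, $r_z\ge\epsilon$ and $\sum_z\mu_z\sqrt{r_z}\le2\sqrt\sigma$. Put $e_t=v_t-g_t$. The update gives

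$$e_{t+1}(z)=(1-\beta_z)e_t(z)+(\mathsf B(p_z)-1)\big[g_{t+1}(z)-g_t(z)+\beta_z(g_t(z)-h_t(z))\big].\tag{6}$$

The bracket is determined before the fresh variables are drawn. By induction, $\mathbb E\langle e_t(z),e_t(z')\rangle=0$ for $z\ne z'$. With $V_t(z)=\mathbb E\|e_t(z)\|^2$, this gives

$$W_t:=\mathbb E\|\bar v_t-\nabla f(\theta_t)\|^2=\sum\nolimits_z\mu_z^2V_t(z).$$

**Prediction error.** We claim that both predictors satisfy

$$\mathbb E\sum_z\frac{\mu_z\|h_t(z)-g_t(z)\|^2}{r_z^{3/2}}\le50\sqrt\sigma\Big(1+\frac{W_t}{\epsilon^2}\Big).\tag{7}$$

Each gradient changes by at most $\epsilon$ per step. For the stratified predictor, the gradient stored at a center $c$ is thus within $R(c)$ of $g_t(c)$. Lemma 1 and Assumption 2 give $\|h_t(z)-g_t(z)\|\le5r_z$, which proves (7).

For the fitted predictor, $g_t$ is itself 1-Lipschitz. Hence $|h_t-g_t|_\lambda\le2|e_t|_\lambda$ and $\operatorname{Lip}(h_t-g_t)\le2$. Since the errors are uncorrelated, $\mathbb E|e_t|_\lambda^2\le2W_t$. Lemma 2 bounds the left side of (7) by $\sqrt\sigma(4+8W_t/\epsilon^2)$.

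**Estimation error.** By (6),

$$V_{t+1}(z)\le(1-\beta_z)V_t(z)+\frac{2\epsilon^2}{p_z}\Big(1+\frac{\mathbb E\|h_t(z)-g_t(z)\|^2}{r_z^2}\Big).$$

Let $\Psi_t=\sum_z\mu_z^2V_t(z)/\beta_z$. Multiply by $\mu_z^2/\beta_z$, sum over $z$, and use (7):

$$\Psi_{t+1}\le\Psi_t-W_t+\frac{104\epsilon^2+100W_t}{2000}.$$

Initially, $V_0(z)\le D^2/(np_z)$. Since $D\le n\epsilon$, we get $\Psi_0\le2D^2/(2000n)\le2n\epsilon^2/2000$. Telescoping yields

$$\frac1n\sum_{t<n}W_t\le\frac{106}{1900}\epsilon^2\le\frac{\epsilon^2}{16}.$$

**Descent.** With $\eta=\epsilon/(2L)$, smoothness gives

$$f(\theta_{t+1})\le f(\theta_t)-\eta\|\nabla f(\theta_t)\|+2\eta\|\bar v_t-\nabla f(\theta_t)\|+L\eta^2/2.$$

Summing and applying Jensen's inequality,

$$\mathbb E\|\nabla f(\hat\theta)\|\le\frac\Delta{\eta n}+\frac\epsilon2+\frac\epsilon4\le\epsilon.$$

**Cost.** The expected number of queries outside the predictor is at most $1+3n\sum_zp_z=O(n\sigma/\epsilon)$. By Lemma 1 and $R(c)\le n\epsilon$, the stratified predictor adds at most

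$$\sum_c\Big(1+\frac{n\epsilon}{R(c)}\Big)\le2n\epsilon\sum_c\frac1{R(c)}\le\frac{4n\sigma_\circ}\epsilon.$$

Finally, the hypothesis on $\epsilon$ gives $n\le10\Delta L/\epsilon^2$. ∎

#### B.2.2 Technical Lemmas

**Proof of Lemma 1.** We can write

$$R_s(z)=\min_{z'}\max\Big\{\rho(z,z'),\ \big(s/\mu(B(z,\rho(z,z')))\big)^{2/3}\Big\}.$$

So $R_s(z)$ is continuous and nondecreasing in $s$, with $s^{2/3}\le R_s\le\max\{D,s^{2/3}\}$. This gives existence and uniqueness of $s$.

From $\epsilon^2=s\sqrt{\sigma_\circ}$ and $\sigma_\circ\ge s^{2/3}$ we obtain $s^{2/3}\le\epsilon\le\sigma_\circ$, and hence $R\le\max\{D,\epsilon\}$. The inclusion $B(z,r)\subseteq B(z',r+\rho(z,z'))$ shows that $R$ is 1-Lipschitz.

Process the examples in nondecreasing order of $R$. Assign $z$ to an earlier center within distance $4R(z)$ if there is one, and otherwise make $z$ a center. The first two inequalities follow, and the balls $B(c,R(c))$ around the centers are disjoint.

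Suppose $z\in B(c,R(c))$ and $R(z)<R(c)$. Then $c(z)$ was chosen before $c$, so

$$4R(c)<\rho(c,c(z))\le R(c)+4R(z).$$

Thus $R\ge\frac34R(c)$ throughout $B(c,R(c))$. This ball has mass at least $sR(c)^{-3/2}$. Summing over the centers gives $\sqrt{\sigma_\circ}\ge\frac s2\sum_c1/R(c)$, which is the last inequality. ∎

**Proof of Lemma 2.** For a positive semidefinite Gram matrix $G$, the constraints in (1) take the form $\mathcal L_i(G)\le1$. The finitely many linear functionals $\mathcal L_i$ are

$$\frac{G_{zz}+G_{z'z'}-2G_{zz'}}{\rho(z,z')^2}\quad(z\ne z'),\qquad\frac1{\epsilon^2}\sum_{z,z'\in S}\mu_z\mu_{z'}G_{zz'}\quad(S\subseteq\mathcal D).$$

Let $G^*$ maximize $\sum_z\mu_zG_{zz}^{1/4}$, with value $\sqrt{\sigma_\star}$. Its diagonal is positive. Otherwise, mixing in a fraction $t$ of the Gram matrix of a constant field would gain order $t^{1/4}$ and lose only $O(t)$.

Put $\mathcal W(G)=\sum_z\mu_z(G^*_{zz})^{-3/4}G_{zz}$. First-order optimality gives $\mathcal W(G)\le\sqrt{\sigma_\star}$ for every feasible $G$. By homogeneity,

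$$\mathcal W(G)\le\sqrt{\sigma_\star}\,\max_i\mathcal L_i(G)\qquad\text{for all }G\succeq0.$$

Apply the minimax theorem to the bilinear function $\sqrt{\sigma_\star}\sum_i\lambda_i\mathcal L_i(G)-\mathcal W(G)$, with $\lambda$ in the probability simplex and $G\succeq0$ of trace one. We obtain one probability vector $\lambda$ such that

$$\mathcal W(G)\le\sqrt{\sigma_\star}\sum\nolimits_i\lambda_i\mathcal L_i(G)\qquad\text{for all }G\succeq0.$$

For the Gram matrix of $e$, the pair functionals contribute at most $\operatorname{Lip}(e)^2$ to the sum, and the subset functionals contribute $|e|_\lambda^2/\epsilon^2$.

Finally, add one to $\lambda_{\mathcal D}$ and set $r_z=\max\{\epsilon,\sqrt{G^*_{zz}}\}$. Both changes preserve the inequality, and $\sum_z\mu_z\sqrt{r_z}\le\sqrt\epsilon+\sqrt{\sigma_\star}\le2\sqrt{\sigma_\star}$. ∎

### B.3 Proof of Theorem 3

Neither $\sigma_\star$ nor $\sigma_\circ$ depends on $\Delta$. Comparing Theorems 1 and 2 for large $\Delta$ therefore gives $\sigma_\star\le C\sigma_\circ$.

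For the converse, we first find, for each $a>0$, a field $\Phi_a$ of unit vectors with nonnegative inner products such that

$$\operatorname{Lip}(\Phi_a)\le\frac{C\sqrt\Lambda}a,\qquad\langle\Phi_a(z),\Phi_a(z')\rangle\le\frac{\epsilon^2}{D^2}\quad\text{whenever }\rho(z,z')\ge a.\tag{8}$$

- **Ultrametric, $\Lambda=1$.** The open balls of radius $a$ partition $\mathcal D$. Assign orthonormal vectors to the distinct balls.
- **Euclidean, $\Lambda=\log(eD/\epsilon)$.** Use the positive semidefinite Gram matrix $\exp(-2\Lambda\|z-z'\|^2/a^2)$.
- **Euclidean, $\Lambda=m$.** Use the normalized translates in $L^2(\mathbb R^m)$ of $\varphi(x)=\min\{1,(m+1)(1-2\|x\|/a)_+\}$. Translates at distance at least $a$ are orthogonal. If $V$ is the volume of the support, then $\|\varphi\|_2^2\ge V/e$. By rotational symmetry, each unit directional derivative has squared norm $\|\nabla\varphi\|_2^2/m\le16mV/a^2$. This gives the Lipschitz bound.

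Now put $\psi_k(z)=\psi(R(z)/2^k)$. For a small universal $c$, define

$$u(z)=\frac c{\sqrt\Lambda}\Big(2^k\psi_k(z)\,\Phi_{2^{k-1}}(z)\Big)_k.$$

Since $R$ is 1-Lipschitz, each component inside the parentheses is $C\sqrt\Lambda$-Lipschitz. At most six components are nonzero on any pair of examples, so $\operatorname{Lip}(u)\le1$.

If $\psi_k(z)>0$, then $2^{k-1}<R(z)\le D$. By the definition of $R$, the ball $B(z,2^{k-1})$ has mass below $s\,2^{-3(k-1)/2}$. This number is at least $\epsilon^2/D^2$, because $s\ge\epsilon^2/\sqrt D$. By (8),

$$\sum_{z'}\mu_{z'}\langle\Phi_{2^{k-1}}(z),\Phi_{2^{k-1}}(z')\rangle\le2s\,2^{-3(k-1)/2}.$$

All inner products are nonnegative. So for every $S\subseteq\mathcal D$, (3) gives

$$\Big\|\sum_{z\in S}\mu_zu(z)\Big\|^2\le\frac{2^{5/2}c^2s}\Lambda\sum_z\mu_z\sum_k2^{k/2}\psi_k(z)\le17c^2s\sqrt{\sigma_\circ}\le\epsilon^2.$$

Thus $u$ is feasible in (1). Since $\|u(z)\|\ge cR(z)/(2\sqrt\Lambda)$, we conclude that $\sigma_\star\ge c\,\sigma_\circ/(2\sqrt\Lambda)$. ∎
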